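# CODERIVATIVE AND MONOTONICITY OF MAPPINGS WITH CLOSED GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu and Trang proved that a norm-to-weak* continuous mapping $f:X\to X^*$ on an Asplund space is monotone if its Fréchet coderivative is positive semi-definite on $X$. We determine when continuity can be replaced by closedness of the graph. In a reflexive space, a single-valued demiclosed mapping on an open set is automatically norm-to-weak continuous if its coderivative has a uniform quadratic lower bound. Among Asplund spaces, the monotonicity criterion holds for all everywhere defined single-valued demiclosed mappings exactly when the space is reflexive. It holds for all everywhere defined single-valued mappings with norm-closed graph exactly when the space is finite-dimensional.

*2020 Mathematics Subject Classification*: 47H05, 49J52, 49J53, 46B10.

*Key words and phrases*: Monotonicity, Coderivative, Closed graph, Automatic continuity, Reflexivity.

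## 1. Introduction

Monotonicity is a condition on pairs of points, and it is useful to be able to verify it one point at a time. For differentiable mappings on $\mathbb R^n$, this is done by checking that the Jacobian is positive semi-definite [18, Proposition 12.3].

Chieu and Trang [6, Theorem 3.1] replaced the Jacobian by the Fréchet coderivative. They showed that a norm-to-weak* continuous mapping $f:X\to X^*$ on an Asplund space is monotone whenever
$$\langle u^*,u\rangle\ge0\qquad\forall x,u\in X,\ u^*\in\widehat D^*f(x)(u).\tag{P}$$
They also observed that the Dirichlet function satisfies (P), so continuity cannot simply be omitted [6, Example 3.2]. That function does not have a closed graph, whereas a closed graph is the usual standing assumption in coderivative analysis.

This suggests a first question: *if the graph of a single-valued mapping is closed, does (P) itself supply the missing continuity?*

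In infinite dimensions a graph may be closed in the norm topology, or it may be *demiclosed*, that is, sequentially closed for the norm topology of $X$ and the weak* topology of $X^*$. For linear mappings both properties mean continuity. Hence a second question: *which of them suffices for nonlinear mappings, and in which spaces?*

The closest earlier results concern set-valued operators. Positive semi-definiteness was shown to be necessary for maximal monotonicity by Poliquin and Rockafellar [17] in $\mathbb R^n$ and by Chieu and Huy [4] in Hilbert spaces. Chieu, Lee, Mordukhovich and Nghia [5, Theorems 3.2 and 3.5] proved the converse in Hilbert spaces for operators with norm-closed graph that are hypomonotone, or semilocally hypomonotone with convex domain. The later coderivative criteria in [13, 14] also assume a form of hypomonotonicity. For an everywhere defined mapping, the hypotheses of both [5] and [6] already imply local boundedness. Here local boundedness has to be derived from the coderivative.

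We answer both questions for every Asplund space $X$:

- All demiclosed mappings $f:X\to X^*$ satisfying (P) are monotone if and only if $X$ is reflexive.
- All mappings $f:X\to X^*$ with norm-closed graph satisfying (P) are monotone if and only if $\dim X<\infty$.

The positive part is a nonlinear closed graph theorem, which to our knowledge is new even in $\mathbb R^n$.

Section 2 fixes the notation and the tools. Section 3 proves the closed graph theorem. Sections 4 and 5 contain the constructions showing that reflexivity and demiclosedness, respectively, are needed.

## 2. Preliminaries

All spaces are real Banach spaces, and $\mathbb B_X$ is the closed unit ball of $X$. Mappings are single-valued unless stated otherwise. Let $U\subset X$ be open and let $f:U\to X^*$.

For $\varepsilon\ge0$, a pair $(u^*,-u)\in X^*\times X^{**}$ is an *$\varepsilon$-normal* to $\operatorname{gph}f$ at $(x,f(x))$ if, for each $\varepsilon'>\varepsilon$,
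$$\langle u^*,x'-x\rangle-\langle f(x')-f(x),u\rangle\le\varepsilon'\big(\|x'-x\|+\|f(x')-f(x)\|\big)\tag{2.1}$$
whenever $\|x'-x\|+\|f(x')-f(x)\|$ is small enough. The *Fréchet coderivative* $\widehat D^*f(x)(u)$ consists of those $u^*$ for which $(u^*,-u)$ is a $0$-normal. The larger *normal coderivative* $D^*f(x)(u)$ consists of those $u^*$ for which $(u^*,-u)$ is the weak* limit of a sequence of $\varepsilon_k$-normals at points $(x_k,f(x_k))\to(x,f(x))$, with $\varepsilon_k\downarrow0$; see [15]. As in [6], condition (P) involves only directions $u\in X$.

The mapping $f$ is *demiclosed* if $x_k\to x\in U$ and $f(x_k)\xrightarrow{w^*}x^*$ imply $x^*=f(x)$. When $X$ is Asplund, bounded sequences in $X^*$ have weak* convergent subsequences [8, Chapter XIII]. Demiclosedness is then equivalent to
$$x_k\to x\in U,\quad\sup_k\|f(x_k)\|<\infty\quad\Longrightarrow\quad f(x_k)\xrightarrow{w^*}f(x).\tag{2.2}$$
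In this case $\|f(\cdot)\|$ is lower semicontinuous (l.s.c.), and $f$ is norm-to-weak* continuous on every open set where it is locally bounded.

We need the criterion of Chieu and Trang in a local form with a modulus.

**Theorem 2.1** (cf. [6, Theorem 3.1]). *Let $X$ be Asplund, $U\subset X$ open, and $f:U\to X^*$ norm-to-weak\* continuous. Suppose that, for some $\sigma\in\mathbb R$,*
$$\langle u^*,u\rangle\ge\sigma\|u\|^2\qquad\forall x\in U,\ u\in X,\ u^*\in\widehat D^*f(x)(u).\tag{2.3}$$
*Then*
$$\langle f(b)-f(a),b-a\rangle\ge\sigma\|b-a\|^2\quad\text{whenever }[a,b]\subset U.\tag{2.4}$$

*Proof.* Put $u=a-b$. Let $\varphi=\langle f(\cdot),u\rangle$ on a closed neighborhood of $[a,b]$ contained in $U$, and $\varphi=+\infty$ elsewhere. The mean value inequality [15, Corollary 3.50] gives $x_k\to c\in[a,b]$ and Fréchet subgradients $x_k^*$ of $\varphi$ at $x_k$ with
$$\varphi(b)-\varphi(a)\le\liminf_k\langle x_k^*,b-a\rangle.$$
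For large $k$ we have $x_k^*\in\widehat D^*f(x_k)(u)$, so the right side is at most $-\sigma\|u\|^2$. ∎

The following case of Stegall's variational principle will be used twice.

**Theorem 2.2** ([19]; see [16, Section 5]). *Let $K$ be a nonempty closed bounded subset of a reflexive space $X$, and let $g:K\to\mathbb R$ be l.s.c. and bounded below. Then there are $x^*\in X^*$ of arbitrarily small norm such that $g+x^*$ attains its minimum on $K$.*

## 3. Coderivative and Automatic Continuity

The closed graph theorem is the following.

**Theorem 3.1.** *Let $X$ be reflexive, $U\subset X$ open, and $f:U\to X^*$ demiclosed. If (2.3) holds for some $\sigma\in\mathbb R$, then $f$ is locally bounded, is norm-to-weak continuous, and satisfies (2.4). In particular, a demiclosed mapping $f:X\to X^*$ satisfying (P) is monotone.*

Neither the coderivative condition nor single-valuedness can be waived at even one point.

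**Example 3.2** (cf. [5, Example 3.6]). Let $f(x)=-1/x$ for $x\ne0$ and $f(0)=0$. The graph is closed, the inequality in (P) fails only at $x=0$, and $f$ is not monotone. If the value at $0$ is replaced by all of $\mathbb R$, we get a nonmonotone set-valued mapping with closed graph, full domain, and positive semi-definite coderivative at every point of its graph.

In the next two lemmas the assumptions of Theorem 3.1 are in force. We renorm $X$ so that the squared norms of $X$ and $X^*$ are of class $C^1$; this is possible in every reflexive space [7, Chapter VII]. In the new norm, (2.3) holds with $\sigma=-\kappa$ for some $\kappa\ge0$.

**Lemma 3.3.** *Let $a\in U$, and let $\psi:X\to\mathbb R$ be of class $C^1$ with $\nabla\psi(a)\ne0$. Then every neighborhood of $a$ contains a point $x\in U$ such that*
$$\psi(x)<\psi(a)\quad\text{and}\quad\|f(x)-f(a)\|\le1.$$

*Proof.* We may assume $a=0$, $f(0)=0$ and $\psi(0)=0$. If the assertion fails, there is $r>0$ such that $r\mathbb B_X\subset U$ and $\psi\ge0$ on
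$$K=\{x\in r\mathbb B_X:\|f(x)\|\le1\}.$$
By (2.2), $K$ is closed and $f|_K$ is norm-to-weak continuous. Choose $u\in X$ with $\langle\nabla\psi(0),u\rangle=1$. For $\varepsilon>0$ put
$$\Phi_\varepsilon(x,y)=\psi(x)+\|x\|^2+\varepsilon\big(\langle y,u\rangle+\|y\|^2\big),\qquad(x,y)\in X\times X^*.$$
The function $\Phi_\varepsilon(\cdot,f(\cdot))$ is l.s.c. and bounded below on $K$. By Theorem 2.2 there is $x_\varepsilon^*$ with $\|x_\varepsilon^*\|\le\varepsilon^2$ such that $\Phi_\varepsilon(\cdot,f(\cdot))+x_\varepsilon^*$ has a minimizer $x_\varepsilon$ on $K$. Comparison with $0$ gives
$$\|x_\varepsilon\|^2+\varepsilon\big(\langle f(x_\varepsilon),u\rangle+\|f(x_\varepsilon)\|^2\big)\le\varepsilon^2r.$$
Thus $x_\varepsilon\to0$ as $\varepsilon\downarrow0$, and so $f(x_\varepsilon)\to0$ weakly. The same inequality then yields
$$\|f(x_\varepsilon)\|^2\le\varepsilon r-\langle f(x_\varepsilon),u\rangle\to0.$$

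For small $\varepsilon$, both constraints defining $K$ are therefore inactive. Hence $(x_\varepsilon,f(x_\varepsilon))$ is a local minimizer on $\operatorname{gph}f$ of the $C^1$ function $\Phi_\varepsilon(x,y)+\langle x_\varepsilon^*,x\rangle$. The derivative of this function at that point has the form $(v_\varepsilon^*,\varepsilon v_\varepsilon)\in X^*\times X$, where $v_\varepsilon^*\to\nabla\psi(0)$ and $v_\varepsilon\to u$ in norm. It follows that
$$-v_\varepsilon^*\in\widehat D^*f(x_\varepsilon)(\varepsilon v_\varepsilon).$$
By (2.3), $\langle v_\varepsilon^*,v_\varepsilon\rangle\le\kappa\varepsilon\|v_\varepsilon\|^2$. Letting $\varepsilon\downarrow0$ gives $1\le0$, a contradiction. ∎

Let $\Omega$ be the open set of points of $U$ near which $f$ is bounded, and let $S=U\setminus\Omega$. By (2.2), Theorem 2.1 applies on $\Omega$.

**Lemma 3.4.** *Let $B\subset U$ be a closed ball with $\|f\|\le R$ on $S\cap B$. Let $a\in\Omega$ and $b\in S$ be interior points of $B$ with $[a,b)\subset\Omega$. Then*
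$$\langle f(a),b-a\rangle\le(R+1)\|b-a\|+\kappa\|b-a\|^2.$$

*Proof.* Put $d(x)=\operatorname{dist}(x,[a,b])$. The function $d^2$ is convex, and at each point it is touched from above by a smooth function $\|\cdot-c\|^2$ with $c\in[a,b]$. So it is Fréchet differentiable and, being convex, of class $C^1$.

By Theorem 2.2, there are $x_k^*$ with $\|x_k^*\|\le1/k$ such that the convex $C^1$ function
$$\psi_k(x)=\|x-a\|^2+k\,d(x)^2+\langle x_k^*,x-a\rangle$$
has a minimizer $b_k$ on the closed set $S\cap B$. From $\psi_k(b_k)\le\psi_k(b)$ we get $d(b_k)\to0$. The compact segment $[a,b]$ meets $S\cap B$ only at $b$, so $b_k\to b$.

For large $k$ we thus have $b_k\in\operatorname{int}B$ and $\psi_k(b_k)>0=\psi_k(a)$. In particular $\nabla\psi_k(b_k)\ne0$. The convex set
$$W_k=\{x\in\operatorname{int}B:\psi_k(x)<\psi_k(b_k)\}$$
contains $a$ and lies in $\Omega$. Lemma 3.3 provides $c_k\in W_k$ with $\|c_k-b_k\|\le1/k$ and $\|f(c_k)\|\le R+1$. Theorem 2.1, applied to $[a,c_k]\subset\Omega$, gives
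$$\langle f(a),c_k-a\rangle\le(R+1)\|c_k-a\|+\kappa\|c_k-a\|^2.$$
Now let $k\to\infty$. ∎

*Proof of Theorem 3.1.* It suffices to prove $S=\emptyset$. The other assertions then follow from (2.2) and from Theorem 2.1 in the original norm.

Suppose $S\ne\emptyset$. Being closed in $U$, the set $S$ is a Baire space, and $\|f(\cdot)\|$ is finite and l.s.c. on it. Hence there are $x_0\in S$, a ball $B=x_0+r\mathbb B_X\subset U$ and $R>0$ such that $\|f\|\le R$ on $S\cap B$.

For $a\in\Omega\cap\operatorname{int}B$ and $z\in\operatorname{int}B$ we have
$$\langle f(a),z-a\rangle\le\big(R+1+\|f(z)\|+2\kappa r\big)\|z-a\|.\tag{3.1}$$
Indeed, if $[a,z]\subset\Omega$, this follows from Theorem 2.1. Otherwise, apply Lemma 3.4 to the first point $b$ of $S$ on $[a,z]$ and multiply by $\|z-a\|/\|b-a\|$. The right side of (3.1) is at most a number $C(z)$ independent of $a$.

We finish with the classical argument for local boundedness of monotone operators. Since $x_0\in S$, there are $a_k\to x_0$ with $\|f(a_k)\|\to\infty$. For large $k$ they lie in $\Omega\cap\operatorname{int}B$. Put $\gamma_k=1+\|f(a_k)\|\,\|a_k-x_0\|$. By (3.1),
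$$\langle\gamma_k^{-1}f(a_k),z-x_0\rangle\le C(z)+1\qquad\forall z\in\operatorname{int}B.$$
The uniform boundedness principle gives $M$ with $\|f(a_k)\|\le M\gamma_k$. Once $M\|a_k-x_0\|\le1/2$, this implies $\|f(a_k)\|\le2M$, a contradiction. ∎

**Corollary 3.5.** *A mapping $f:X\to X$ on a Hilbert space is maximal monotone if and only if it is demiclosed and satisfies (P). In particular, a mapping $f:\mathbb R^n\to\mathbb R^n$ with closed graph satisfying (P) is continuous and monotone.*

*Proof.* A maximal monotone mapping is demiclosed, and it satisfies (P) by [6, Lemma 3.3]. The converse follows from Theorem 3.1, since norm-to-weak continuous monotone mappings on $X$ are maximal monotone [6, Lemma 3.4]. ∎

**Remark 3.6.** The submonotonicity test [6, Theorem 4.1] assumes $\langle u^*,u\rangle\ge-\varepsilon\|u\|$ for $\|u\|\le\rho$, $u^*\in\widehat D^*f(x)(u)$ and $x$ near $x_0$. By positive homogeneity this gives (2.3) near $x_0$, with $\sigma=-\varepsilon/\rho$. In reflexive spaces, Theorem 3.1 therefore extends that test to demiclosed mappings as well.

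## 4. Coderivative and Reflexivity

Theorem 2.1 holds in all Asplund spaces, but Theorem 3.1 fails in every nonreflexive one.

**Theorem 4.1.** *On every nonreflexive Asplund space $X$ there is a demiclosed mapping $f:X\to X^*$ that satisfies (P) and is neither monotone nor locally bounded.*

The construction uses running maxima, as in the Skorokhod reflection problem. Its basic estimate is a nonlinear form of the triangular summation identity behind Gossez's operator [9], the examples in [1], and the counterexamples of Yang [20] and Boţ [2] to the sum conjecture.

By James's theorem [11], there are $e_j\in\mathbb B_X$ and a bounded sequence $(y_i^*)$ in $X^*$, with $i,j\ge0$, such that
$$\langle y_i^*,e_j\rangle=1\quad(i\le j),\qquad\langle y_i^*,e_j\rangle=0\quad(i>j).$$
After passing to a common subsequence, $(y_i^*)$ converges weak*. Its limit vanishes on every $e_j$, so after subtracting it we may assume $y_i^*\xrightarrow{w^*}0$. Put
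$$\xi_i(x)=\langle y_i^*,x\rangle,\qquad e^*=y_0^*-y_1^*,\qquad t(x)=\langle e^*,x\rangle.$$
Then $t(e_0)=1$, and $t(e_j)=\xi_j(e_0)=0$ for $j\ge1$.

Let $C\subset[0,1]$ be the Cantor set, and let $I_1,I_2,\dots$ be the components of $[0,1]\setminus C$. Choose increasing $C^1$ bijections $\tau_n:I_n\to\mathbb R$. The function $\theta_n=\min\{|\tau_n|,1\}$ has a Lipschitz constant $L_n\ge1$. Put $\varepsilon_n=1/(2n^2L_n)$.

On the slab $V_n=\{x:t(x)\in I_n\}$ define
$$h(x)=n\big(\theta_n(t(x))+\xi_n(x)\big),\qquad M_{n-1}=0,$$
and, for $i\ge n$,
$$s_i=h+\xi_i/\varepsilon_n,\qquad M_i=\max\{M_{i-1},s_i\},\qquad\pi_i=M_i-M_{i-1}\ge0.$$
Let $m=\sum_{i\ge n}\pi_i=\max\{0,\sup_{i\ge n}s_i\}$. This function is finite and continuous, and $m\ge h$ because $\xi_i(x)\to0$. Finally, set
$$f(x)=\tau_n(t(x))\,e^*+\xi_n(x)\,y_n^*+\sum_{i\ge n}\pi_i(x)\,y_i^*\qquad(x\in V_n),\tag{4.1}$$
and $f=0$ outside $\bigcup_nV_n$.

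**Lemma 4.2.** *On each $V_n$, the mapping $f$ is norm continuous and satisfies the inequality in (P).*

*Proof.* The functions $\pi_i\ge0$ and their sum are continuous. By Scheffé's lemma, $(\pi_i)_i$ is continuous with values in $\ell_1$. So $f$ is norm continuous on $V_n$.

*Step 1: a monotonicity estimate.* Let $\Delta$ denote increments between two points of $V_n$. The numbers $\pi_i$ and $M_i-s_i$ are nonnegative with product zero, so $\Delta\pi_i\,\Delta(M_i-s_i)\le0$. Therefore
$$\Delta\pi_i\,\Delta s_i\ge\Delta\pi_i\,\Delta M_i\ge\tfrac12\big((\Delta M_i)^2-(\Delta M_{i-1})^2\big).$$
Summing over $i$ gives
$$\sum_{i\ge n}\Delta\pi_i\,\Delta\xi_i\ge\varepsilon_n\big(\tfrac12(\Delta m)^2-\Delta m\,\Delta h\big)\ge\varepsilon_n\big(\tfrac14(\Delta m)^2-(\Delta h)^2\big).$$
Since $(\Delta\theta_n)^2\le L_n\,\Delta t\,\Delta\tau_n$, we also have $\varepsilon_n(\Delta h)^2\le\Delta t\,\Delta\tau_n+(\Delta\xi_n)^2$. Thus (4.1) yields
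$$\langle\Delta f,\Delta x\rangle\ge\tfrac14\varepsilon_n(\Delta m)^2.\tag{4.2}$$

*Step 2: test points.* Fix $x\in V_n$, $u\in X$ and $u^*\in\widehat D^*f(x)(u)$. We may assume $\|u\|=1$. Let $r>0$ be so small that $x+r\mathbb B_X\subset V_n$. Choose $N\ge n$ with $\sum_{i>N}\pi_i(x)\le r$. Then choose a finite-dimensional subspace $F\subset X$, containing $u$ and $e_N$, such that
$$\|y^*\|\le2\|y^*|_F\|\qquad\forall y^*\in\operatorname{span}\{y_n^*,\dots,y_N^*\}.\tag{4.3}$$
A variational inequality for a continuous mapping on a compact convex subset of $F$ has a solution [10]. So there is $v\in r\mathbb B_F$ such that $w=f(x+v)-f(x)$ satisfies
$$\langle w-ru^*,v'-v\rangle\ge0\qquad\forall v'\in r\mathbb B_F.\tag{4.4}$$
Minimizing over $v'$ gives
$$r\|(w-ru^*)|_F\|+\langle w,v\rangle\le r^2\|u^*\|.$$
Let $\Delta$ now denote increments from $x$ to $x+v$. By (4.2), $\|w|_F\|=O(r)$ and $\Delta m=O(r)$. Here and below the constants do not depend on $r$, $N$ or $F$.

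*Step 3: the full norm of $w$.* Write $w=w_0+w_1+w_2$, where
$$w_0=\Delta\tau_n\,e^*+\Delta\xi_n\,y_n^*,\qquad w_1=\sum_{i=n}^N\Delta\pi_i\,y_i^*,\qquad w_2=\sum_{i>N}\Delta\pi_i\,y_i^*.$$
As $\tau_n$ is $C^1$, we have $\|w_0\|=O(r)$. Hence $\sum_{i=n}^N\Delta\pi_i=\langle w-w_0,e_N\rangle=O(r)$. Together with $\Delta m=O(r)$ and $\pi_i\ge0$, this gives
$$\sum_{i>N}|\Delta\pi_i|\le\sum_{i>N}\Delta\pi_i+2\sum_{i>N}\pi_i(x)=O(r).$$
So $\|w_2\|=O(r)$, and (4.3) then gives $\|w_1\|=O(r)$.

Thus $\|v\|+\|w\|=O(r)$, and (2.1) implies $\langle u^*,v\rangle-\langle w,u\rangle\le o(r)$. Taking $v'=-ru$ in (4.4) and using (4.2), we obtain
$$r^2\langle u^*,u\rangle\ge\langle w,v\rangle-r\big(\langle u^*,v\rangle-\langle w,u\rangle\big)\ge-o(r^2).$$
Hence $\langle u^*,u\rangle\ge0$. ∎

*Proof of Theorem 4.1.* For $x\in V_n$, formula (4.1) gives
$$\langle f(x),e_0\rangle=\tau_n(t(x)),\qquad\lim_{j\to\infty}\langle f(x),e_j\rangle=\xi_n(x)+m(x).\tag{4.5}$$
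So $\lambda\mapsto\langle f(\lambda e_0),e_0\rangle$ is unbounded on $[0,1]$, and $f$ is neither monotone nor locally bounded.

*Demiclosedness.* We check (2.2). Let $x_k\to x$ with $(f(x_k))$ bounded. Since $f$ is continuous on the open set $\{t\notin C\}$, we may assume $t(x)\in C$, so that $f(x)=0$. We may also assume $x_k\in V_{n_k}$, because $f$ vanishes outside the slabs.

By (4.5), the sequences $\tau_{n_k}(t(x_k))$ and $m(x_k)$ are bounded. Each $|\tau_n|$ tends to infinity at the ends of $I_n$, so $n_k\to\infty$. Hence $\xi_{n_k}(x_k)\to0$. From $h\le m$ we get
$$0\le\theta_{n_k}(t(x_k))\le m(x_k)/n_k-\xi_{n_k}(x_k)\to0.$$
The first two terms of (4.1) at $x_k$ therefore tend to zero in norm. The third term, evaluated at any $z\in X$, is bounded in absolute value by $m(x_k)\sup_{i\ge n_k}|\xi_i(z)|\to0$. Thus $f(x_k)\xrightarrow{w^*}0$.

*Condition (P).* Let $u\in X$ and $u^*\in\widehat D^*f(x)(u)$. If $t(x)\notin[0,1]$, then $u^*=0$. By Lemma 4.2, only the case $t(x)\in C$ remains. There $f$ vanishes on $x+\ker e^*$, so $u^*$ vanishes on $\ker e^*$. It suffices to show that $u\in\ker e^*$.

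Let $n\to\infty$ along a sequence for which $d_n=\sup_{\lambda\in I_n}|\lambda-t(x)|\to0$. Put
$$a_i=\sup_{j\ge i}|\xi_j(x)|,\qquad\eta_n=\sqrt{a_n+d_n}.$$
Then $a_i\downarrow0$. Fix $\omega\in\{-1,1\}$, choose $t_n\in I_n$ with $\tau_n(t_n)=\omega\eta_n$, and set
$$x_n=x+(t_n-t(x))e_0-\eta_ne_n-\sum_{j\ge n}(a_j-a_{j+1})e_j.$$
We have $t(x_n)=t_n$ and
$$-\eta_n-2a_n\le\xi_n(x_n)\le-\eta_n,\qquad\xi_i(x_n)=\xi_i(x)-a_i\le0\quad(i>n).$$
Hence $h(x_n)\le0$, all $\pi_i(x_n)$ vanish, and
$$f(x_n)=\omega\eta_ne^*+\xi_n(x_n)y_n^*.$$
It follows that $\|x_n-x\|+\|f(x_n)\|=O(\eta_n)$. Moreover,
$$\langle u^*,x_n-x\rangle=O(d_n)=o(\eta_n),\qquad\langle f(x_n),u\rangle=\omega\eta_n\langle e^*,u\rangle+o(\eta_n),$$
where the last relation uses $\langle y_n^*,u\rangle\to0$. Now (2.1) gives $\omega\langle e^*,u\rangle\ge0$ for both signs $\omega$. So $u\in\ker e^*$. ∎

Theorems 3.1 and 4.1 together give the first classification.

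**Corollary 4.3.** *An Asplund space $X$ is reflexive if and only if every demiclosed mapping $f:X\to X^*$ satisfying (P) is monotone.*

## 5. Coderivative and Norm-Closed Graphs

Demiclosedness in Theorem 3.1 cannot be weakened to norm-closedness, even in $\ell_2$ and even if the normal coderivative is used.

**Theorem 5.1.** *Let $X$ be a Banach space with an infinite-dimensional separable quotient. There is a mapping $f:X\to X^*$ with norm-closed graph such that*
$$\langle u^*,u\rangle\ge0\qquad\forall x\in X,\ u\in X^{**},\ u^*\in D^*f(x)(u),$$
*while on every open ball $f$ is unbounded and not monotone.*

The graph will be a union of affine monotone graphs whose domains partition $X$. The domains come from the next lemma. We give $\mathbb N^{\mathbb N}$ the product topology.

**Lemma 5.2.** *Let $W$ be an infinite-dimensional separable Banach space. There are a closed set $\Sigma\subset\mathbb N^{\mathbb N}$, points $c_s\in W$ and compact operators $Q_s:W^*\to W$, both depending norm continuously on $s\in\Sigma$, such that:*

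(i) *$\langle w^*,Q_sw^*\rangle>0$ for $w^*\ne0$; in particular, $Q_s$ is injective with dense range;*

(ii) *the affine subspaces $c_s+Q_s(W^*)$, $s\in\Sigma$, are pairwise disjoint and cover $W$.*

*Proof.* We first attach to the points of $W$ pairwise disjoint punctured affine subspaces, in the spirit of Nikodym sets (cf. [3]). A Schröder–Bernstein type selection then produces the partition.

*Step 1: the operators.* Choose subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with $\dim E_n=n$ and dense union. Put $\delta_n(w)=\operatorname{dist}(w,E_n)$. Choose $b_n\in E_n$ with $\|b_n\|=\delta_{n-1}(b_n)=1$. Then $\delta_i(b_n)=1$ for all $i<n$. Also choose $q_m\in E_m\cap\mathbb B_W$ so that every tail of $(q_m)$ is dense in $\mathbb B_W$.

Let $t_j=4^{-j^2}$. For a strictly increasing sequence $\nu=(\nu_j)_{j\ge1}$ in $\mathbb N$ define
$$p_m^\nu=2^{-m}q_m+\sum_{j\ge1}t_j^m\,b_{\nu_j},\qquad Q^\nu w^*=\sum_{m\ge1}\langle w^*,p_m^\nu\rangle\,p_m^\nu.$$
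Since $\|p_m^\nu\|\le2^{1-m}$, the operator $Q^\nu$ is weak*-to-norm continuous on $\mathbb B_{W^*}$. So $Q^\nu(\mathbb B_{W^*})$ is compact. Both series converge uniformly in $\nu$, so $\nu\mapsto Q^\nu$ is norm continuous.

Since $\|2^mp_m^\nu-q_m\|\to0$, no nonzero functional annihilates all $p_m^\nu$. Hence
$$\langle w^*,Q^\nu w^*\rangle=\sum_m\langle w^*,p_m^\nu\rangle^2>0\qquad(w^*\ne0).$$

*Step 2: recovering $\nu$ from a point.* Suppose that $c\in W$ and $\nu$ satisfy
$$\delta_{\nu_j}(c)+2^{-\nu_j}\le t_{j+1}^{\,j+1}\qquad(j\ge1).\tag{5.1}$$
Let $w=c+Q^\nu w^*$ with $w^*\ne0$. We claim that
$$J(w)=\{n\ge1:\delta_n(w)\le\tfrac12\delta_{n-1}(w)\}$$
differs from the range of $\nu$ by a finite set.

The numbers $\alpha_m=\langle w^*,p_m^\nu\rangle$ are bounded and not all zero. Let $\alpha_l$ be the first nonzero one. Then
$$w=c+\sum_m2^{-m}\alpha_mq_m+\sum_i\beta_ib_{\nu_i},\qquad\beta_i=\sum_m\alpha_mt_i^m=\alpha_lt_i^l(1+o(1)).$$
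Let $\nu_{j-1}\le n<\nu_j$ and apply the seminorm $\delta_n$. By (5.1), the first two terms contribute $O(t_j^j)=o(t_j^l)$. In the last sum, the terms with $i<j$ lie in $E_n$, and those with $i>j$ have total norm $O(t_{j+1}^l)=o(t_j^l)$. Since $\delta_n(b_{\nu_j})=1$, we obtain
$$\delta_n(w)=|\alpha_l|\,t_j^l(1+o(1))\qquad(j\to\infty),$$
uniformly for $\nu_{j-1}\le n<\nu_j$. So $\delta_n(w)/\delta_{n-1}(w)$ tends to $0$ along the range of $\nu$ and to $1$ off it. This proves the claim.

*Step 3: disjoint punctured subspaces.* Fix a Borel injection $\gamma:W\times\mathbb N\to\{0,1\}^{\mathbb N}$. Fix also pairwise disjoint infinite sets $A_\omega\subset\mathbb N$, indexed by the finite binary words $\omega$.

For $(c,k)\in W\times\mathbb N$, define $\nu=\nu(c,k)$ recursively, starting from $\nu_0=0$. Let $\nu_j$ be the least element of $A_{\gamma(c,k)|j}$ that exceeds $\nu_{j-1}$ and satisfies (5.1), where $|j$ denotes the initial word of length $j$. Such an element exists because $\delta_n(c)\to0$.

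The map $(c,k)\mapsto\nu(c,k)$ is Borel, and sequences belonging to different pairs have only finitely many common terms. By Step 2, the sets
$$P(c,k)=c+Q^{\nu(c,k)}(W^*\setminus\{0\}),\qquad c\in W,\ k\ge1,$$
are pairwise disjoint.

For $w\in P(c,k)$ put $r(w)=k$ and $p(w)=c$. For all other $w$ put $r(w)=0$ and $p(w)=w$. These functions are Borel. Indeed, by Step 1 each set $\{(\nu,d):d\in Q^\nu(n\mathbb B_{W^*})\}$ is closed. Since $Q^\nu$ is injective, it follows that $\{(c,k,w):w\in P(c,k)\}$ is Borel. The projection to $w$ is injective on this set. By the Lusin–Souslin theorem [12, Theorem 15.1], it has a Borel image and a Borel inverse.

*Step 4: the partition.* Call $c$ the *parent* of $w$ if $w\in P(c,r(c)+1)$. Equivalently, $c=p(w)$ and $r(c)=r(w)-1$. Each point has at most one parent. Define the Borel sets
$$T_0=r^{-1}(0),\qquad T_k=\{w:r(w)=k,\ p(w)\notin T_{k-1}\},\qquad T=\bigcup_{k\ge0}T_k.$$
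A point belongs to $T$ exactly when it has no parent in $T$. Hence every $w\in W$ lies in exactly one of the sets
$$c+Q^{\nu(c,r(c)+1)}(W^*)=\{c\}\cup P(c,r(c)+1),\qquad c\in T.$$
Namely, $c=w$ if $w\in T$, and $c$ is the parent of $w$ otherwise.

Every Borel subset of a Polish space is a continuous bijective image of a closed subset of $\mathbb N^{\mathbb N}$ [12, Theorem 13.7]. Apply this to $\{(c,\nu(c,r(c)+1)):c\in T\}$. We obtain a parametrization $s\mapsto(c_s,\nu^s)$, $s\in\Sigma$, and we put $Q_s=Q^{\nu^s}$. ∎

*Proof of Theorem 5.1.* Every infinite-dimensional Banach space has a closed subspace of infinite dimension and infinite codimension. Applying this to the given quotient, we find an infinite-dimensional closed subspace $Z\subset X$ such that $W=X/Z$ is separable and infinite-dimensional. Let $\rho:X\to W$ be the quotient map, and apply Lemma 5.2 to $W$.

By Riesz's lemma and the Hahn–Banach theorem, there are $z_n^*\in\mathbb B_{X^*}$ whose restrictions to $Z$ have mutual distances at least $1/2$. Define the continuous map
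$$\iota(s)=\sum_{j\ge1}10^{-j}z_{s(j)}^*,\qquad s\in\Sigma.$$
If $s$ and $s'$ first differ at position $j$, then
$$\|(\iota(s)-\iota(s'))|_Z\|\ge10^{-j}\big(\tfrac12-\tfrac29\big).\tag{5.2}$$
For each $x\in X$ there is a unique pair $(s,w^*)\in\Sigma\times W^*$ with $\rho x=c_s+Q_sw^*$. Define
$$f(x)=\iota(s)+\rho^*w^*.$$

*The graph is closed.* Let $(x_k,f(x_k))\to(x,y)$ in norm, with corresponding pairs $(s_k,w_k^*)$. Since $f(x_k)|_Z=\iota(s_k)|_Z$, estimate (5.2) shows that $s_k$ converges to some $s\in\Sigma$. As $\rho^*$ is an isometric embedding, $w_k^*$ converges in norm to some $w^*$. In the limit, $\rho x=c_s+Q_sw^*$ and $y=\iota(s)+\rho^*w^*=f(x)$.

*The coderivative inequality.* Let $u^*\in D^*f(x)(u)$. Take $\varepsilon_k$-normals $(u_k^*,-u_k)$ at $(x_k,f(x_k))$ as in the definition. By the preceding paragraph, the parameters $s_k$ of $x_k$ converge to the parameter $s$ of $x$.

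Fix $z\in X$ and $v^*\in W^*$ with $\rho z=Q_sv^*$. Since $\rho$ is open, there are $z_k\to z$ with $\rho z_k=Q_{s_k}v^*$. The whole line through $(x_k,f(x_k))$ in the direction $(z_k,\rho^*v^*)$ lies in $\operatorname{gph}f$. Hence
$$|\langle u_k^*,z_k\rangle-\langle\rho^*v^*,u_k\rangle|\le\varepsilon_k(\|z_k\|+\|v^*\|).$$
Passing to the limit, we get
$$\langle u^*,z\rangle=\langle\rho^*v^*,u\rangle\quad\text{whenever }\rho z=Q_sv^*.$$
Taking $v^*=0$ shows that $u^*$ vanishes on $Z$, so $u^*=\rho^*v_0^*$ for some $v_0^*\in W^*$. Taking $v^*=v_0^*$ then gives
$$\langle u^*,u\rangle=\langle v_0^*,Q_sv_0^*\rangle\ge0.$$

*Unboundedness.* Suppose $f$ is bounded on an open ball $B$, and fix $s\in\Sigma$. The intersection of $c_s+Q_s(W^*)$ with the open ball $\rho(B)$ is dense in $\rho(B)$. By the definition of $f$, it is contained in $c_s+Q_s(M\mathbb B_{W^*})$ for some $M$. So $\rho(B)$ is relatively compact, which contradicts $\dim W=\infty$.

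A monotone mapping on an open set is locally bounded [16, Theorem 2.28]. Therefore $f$ is monotone on no open ball. ∎

**Corollary 5.3.** *An Asplund space $X$ is finite-dimensional if and only if every mapping $f:X\to X^*$ with norm-closed graph satisfying (P) is monotone.*

*Proof.* In finite dimensions a closed graph is demiclosed, and Theorem 3.1 applies. Let $X$ be infinite-dimensional. If $X$ is not reflexive, the mapping of Theorem 4.1 is a counterexample. If $X$ is reflexive, take an infinite-dimensional separable closed subspace $Y\subset X^*$. The quotient of $X$ by the annihilator of $Y$ has dual $Y$, so it is separable and infinite-dimensional. Theorem 5.1 then provides a counterexample, because $\widehat D^*f\subset D^*f$. ∎
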